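# A Berry-Esseen Bound for Nonlinear Statistics with Bounded Conditional Moments, and Its Failure at Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract** For a statistic $W$ of independent variables with bounded differences, Dung, Thao and Hieu bounded the Kolmogorov distance to the normal law by the fluctuation of $E[T|W]$, where $T$ is Chatterjee's functional, plus a Lyapunov term. We assume only that each difference has a bounded conditional $p$-th moment given the other coordinates. A bound of the same form then holds for every $p>2$ except $p=3$, and its best constant is of order $1+|p-3|^{-1}$. For $p=3$, a logarithmic factor is necessary and sufficient. Indeed, we construct statistics with variance of order $n$, bounded conditional third moments and constant $E[T|W]$, whose distance to the normal law is of order $n^{-1/2}\log n$. The same loss occurs for bounded differences when the supremum is moved outside the Lyapunov sum.

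**Keywords** Berry-Esseen bound, nonlinear statistic, conditional moments, lower bound.

**AMS 2010 subject classifications** 60F05, 60E15.

## 1. Introduction

Let $W=f(X)$, where $X=(X_1,\dots,X_n)$ has independent coordinates, $EW=0$ and $\sigma^2:=\mathrm{Var}(W)\in(0,\infty)$. We study the Kolmogorov distance
$$d_K(\sigma^{-1}W,Z)=\sup_{z\in\mathbb R}|P(W\le\sigma z)-P(Z\le z)|$$
to a standard normal variable $Z$.

Take an independent copy $X'$ of $X$. For $A\subseteq[n]=\{1,\dots,n\}$, let $X^A$ be obtained from $X$ by substituting $X_i'$ for $X_i$ whenever $i\in A$. For $j\notin A$, put $\Delta_jf(X^A)=f(X^A)-f(X^{A\cup\{j\}})$. Chatterjee [3] introduced
$$T=\frac12\sum_{A\subsetneq[n]}\frac1{\binom n{|A|}(n-|A|)}\sum_{j\notin A}\Delta_jf(X)\Delta_jf(X^A),$$
which has mean $\sigma^2$, and proved the Wasserstein bound
$$d_W(\sigma^{-1}W,Z)\le\frac{\sqrt{\mathrm{Var}(E[T|W])}}{\sigma^2}+\frac1{2\sigma^3}\sum_{j=1}^nE|\Delta_jf(X)|^3.\tag{1}$$
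For bounded differences, Dung, Thao and Hieu [9] obtained its Kolmogorov counterpart
$$d_K(\sigma^{-1}W,Z)\le\frac{2\sqrt{\mathrm{Var}(E[T|W])}}{\sigma^2}+\frac5{\sigma^3}\sum_{j=1}^n\|\Delta_jf(X)\|_\infty^3.\tag{2}$$

In the theory of concentration inequalities, bounded differences can be relaxed in two standard ways. One may take the supremum after summing over $j$ (Theorem 6.5 in [2]). One may also replace the range in the $j$-th coordinate by a weaker conditional norm [11]. We ask how far (2) can be improved in these two directions.

**Definition 1.1.** Let $E_j$ and $P_j$ denote expectation and probability given $(X_i)_{i\ne j}$. For $2<p\le\infty$, put
$$\gamma_{j,p}=(E_j|\Delta_jf(X)|^p)^{1/p},$$
read as a conditional essential supremum when $p=\infty$. With $\bar p=\min(p,3)$, define
$$L_p=\frac1{\sigma^{\bar p}}\sum_{j=1}^n\|\gamma_{j,p}\|_\infty^{\bar p},\qquad\Lambda_p=\frac1{\sigma^{\bar p}}\Big\|\sum_{j=1}^n\gamma_{j,p}^{\bar p}\Big\|_\infty,\qquad\delta=\frac{E|E[T|W]-\sigma^2|}{\sigma^2}.$$

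Thus $\Lambda_p\le L_p$ and $\delta\le\sigma^{-2}\sqrt{\mathrm{Var}(E[T|W])}$, and the last term of (2) is $5L_\infty$. For a sum of independent variables and $p\le3$, both $L_p$ and $\Lambda_p$ are comparable to the classical Lyapunov ratio.

The general Kolmogorov bounds known to us pay a price for unbounded differences. Theorem 3.1 in [4] takes a square root of (1). The bounds in [7, 10, 13] contain a second fluctuation term, of the kind that [9] set out to remove. Chen and Röllin [6, Theorem 2.5 and Corollary 2.6] prove an analogue of (2) for bounded Stein couplings and extend it by truncation, which costs a power of $n$ when only finitely many moments exist. Wasserstein bounds under fewer than three moments are given in [8].

The answer is not monotone in $p$. For $2<p\le\infty$, we prove the following.

* An inequality $d_K\le\delta+K_pL_p$, with $K_p$ depending only on $p$, holds for all statistics **if and only if $p\neq3$**. The best constant $K_p$ is of order $1+|p-3|^{-1}$.
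* The analogous inequality with $\Lambda_p$ holds **if and only if $p<3$**.
* In each failing case, the optimal remainder has order $L\log(1/L)$ as $L\to0$, where $L$ is the coefficient in question.

The lower bounds come from statistics for which $E[T|W]$ is exactly constant, so no change in the constant or exponent of the first term can avoid them. They concern the first term conditioned on $W$, as in (1) and (2). We make no optimality claim for weaker inequalities that use $\mathrm{Var}(E[T|X])$ or $\mathrm{Var}(T)$.

The closest earlier lower bound that we know is Bolthausen's rate $n^{-1/2}\log n$ for martingales with bounded increments [1]. We borrow from it the idea of letting many scales add their errors at one point. That example, however, is not designed to control $T$ or $\Delta_jf$, and our construction is different.

Section 2 contains the upper bounds (Theorem 2.1), the construction (Theorem 2.2), and three examples that deduce the assertions above.

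## 2. The main results

We begin with three lemmas. Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Write $W^j=f(X^{\{j\}})$. For $\theta\in[0,1]$, let $A_\theta$ be a random set, independent of $(X,X')$, that contains each index independently with probability $\theta$. Define
$$D_j=\int_0^1E\big[\Delta_jf(X^{A_\theta\setminus\{j\}})\,\big|\,X,X_j'\big]\,d\theta.\tag{3}$$
The weight of $A$ in the definition of $T$ equals $\int_0^1\theta^{|A|}(1-\theta)^{n-1-|A|}d\theta$. Hence
$$E[T|X]=\frac12\sum_jE[D_j(W-W^j)|X].\tag{4}$$
In particular, adding unused coordinates does not change $E[T|X]$.

**Lemma 2.1**
Let $\psi$ be bounded and measurable, with primitive $\varphi$, and let
$$e_\psi(x,y)=\frac{\psi(x)+\psi(y)}2(y-x)-\int_x^y\psi(u)\,du$$
be the error of the trapezoidal rule. Then
$$E[T\psi(W)]-E[W\varphi(W)]=\mathcal E(\psi):=\frac12\sum_jE[D_j\,e_\psi(W^j,W)].$$

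*Proof*
The covariance identity in Lemma 2.3 of [3] gives $E[W\varphi(W)]=\frac12\sum_jE[D_j(\varphi(W)-\varphi(W^j))]$. Exchanging $X_j$ and $X_j'$ changes the signs of both $D_j$ and $W-W^j$. So, as in Stein's method of exchangeable pairs [14], (4) gives
$$E[T\psi(W)]=\frac14\sum_jE[D_j(W-W^j)(\psi(W)+\psi(W^j))].$$
Subtract the two identities. □

The next statement is part of Lemma 2.3 in [5].

**Lemma 2.2**
The bounded solution $\varphi_z$ of $\varphi_z'(w)-w\varphi_z(w)=\mathbf 1_{\{w\le z\}}-P(Z\le z)$ satisfies $0<\varphi_z\le\sqrt{2\pi}/4$. The function $w\varphi_z(w)$ is increasing, and both it and $\varphi_z'$ have oscillation at most $1$.

Let $B_N$ be a sum of $2N$ independent variables uniform on $\{-\frac12,\frac12\}$, and put $\beta_N(v)=P(B_N=v)$. Let $I(u)=u\sqrt{\log(e/u)}$ on $(0,1]$. Note that $I$ is increasing and $I(u)/u$ is decreasing.

**Lemma 2.3**
For integers $0\le v\le N$, we have $\beta_N(v)\asymp N^{-1/2}I(P(B_N\ge v))$. Moreover, $\log P(B_N\ge v)\sim-v^2/N$ when $v/\sqrt N\to\infty$ and $v/N\to0$.

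*Proof*
The ratio $\beta_N(v+1)/\beta_N(v)=(N-v)/(N+v+1)$ is at most $e^{-(2v+1)/(2N)}$. For $v\le3N/4$, it is at least $e^{-4(2v+1)/N}$. Multiplying and summing these bounds gives
$$P(B_N\ge v)\asymp\beta_N(v)\frac N{\sqrt N+v},$$
where the lower bound is trivial for $v\ge N/2$. Since $\beta_N(0)\asymp N^{-1/2}$ and $\beta_N(N)=4^{-N}$, the same bounds give $\log(e/P(B_N\ge v))\asymp1+v^2/N$. This proves the first assertion. The second follows from the display and Stirling's formula. □

We first prove the upper bounds.

**Theorem 2.1**
Let $EW=0$ and $0<\sigma^2<\infty$, and write $d=d_K(\sigma^{-1}W,Z)$. Whenever the coefficient on the right is finite,
$$d\le\delta+\frac{72}{3-p}\Lambda_p\qquad(2<p<3),\tag{5}$$
$$d\le\delta+12\Lambda_3\big(5+\log(1+1/\Lambda_3)\big),\tag{6}$$
$$d\le\delta+48\max\Big(1,\frac1{p-3}\Big)L_p\qquad(3<p\le\infty).\tag{7}$$

*Proof*
We derive a recursive inequality for $d$, as in [6, 9, 12]. We may assume that $\sigma=1$. We may also assume that $p\le4$, because $L_4\le L_p$ for $p\ge4$.

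Let $\alpha>0$, and let $U$ be uniform on $[0,1]$ and independent of $(X,X')$. Put
$$h_y(w)=P(w-\alpha U\le y),\qquad\varphi(w)=E\varphi_z(w-\alpha U),\qquad\psi=\varphi'.$$
The Stein equation and Lemma 2.1 give
$$P(W-\alpha U\le z)-P(Z\le z)=E[(1-T)\psi(W)]+\mathcal E(\psi)+\alpha E[U\varphi_z(W-\alpha U)].$$
By Lemma 2.2, the first and last terms on the right are bounded in absolute value by $\delta/2$ and $\alpha\sqrt{2\pi}/8$. Also, up to an additive constant, $\psi$ equals $h_z-\int h_y\,d(y\varphi_z(y))$, where the integrating measure has mass at most $1$. As $h_y$ is monotone,
$$|e_{h_y}(x,x')|\le\tfrac12|x-x'|\,|h_y(x)-h_y(x')|.$$
Finally, $d\le d_K(W-\alpha U,Z)+\alpha/\sqrt{2\pi}$. Therefore
$$d\le\frac\delta2+\alpha+\frac12\sup_y\Sigma(y),\qquad\Sigma(y):=\sum_jE\big|D_j(W-W^j)(h_y(W)-h_y(W^j))\big|.\tag{8}$$

Fix $y$ and put $q=p/(p-2)$. Write $\gamma_j=\gamma_j(X)$ for $\gamma_{j,p}$, and set
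$$\bar\gamma_j=(E_j|D_j|^p)^{1/p},\qquad\omega_j=(E_j|h_y(W)-h_y(W^j)|^q)^{1/q}.$$
Hölder's inequality gives $\Sigma(y)\le\sum_jE[\bar\gamma_j\gamma_j\omega_j]$. Since $\gamma_j$ does not depend on the $j$-th coordinate, Jensen's inequality in (3) gives $\bar\gamma_j^p\le\int_0^1E[\gamma_j(X^{A_\theta})^p|X]\,d\theta$. Consequently, almost surely,
$$\bar\gamma_j\le\|\gamma_j\|_\infty,\qquad\sum_j\bar\gamma_j^p\le\Big\|\sum_j\gamma_j^p\Big\|_\infty.\tag{9}$$

Let $u_j$ be a median of $|W-y|$ under $P_j$. Under $P_j$, the variables $W$ and $W^j$ are independent with the same law, so
$$P_j(|W-y|\le u_j/2)\le2P_j(|W-W^j|\ge u_j/2).$$
Suppose that $u_j\ge2\alpha$ and $h_y(W)\ne h_y(W^j)$. Then either one of $W,W^j$ is within $u_j/2$ of $y$, or $|W-W^j|>u_j$. Markov's inequality now yields
$$\omega_j\le5^{1/q}(2\gamma_j/u_j)^{p-2}\quad\text{if }u_j\ge2\alpha.\tag{10}$$
We also have, for every nonincreasing $\Psi\ge0$,
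$$\Psi(u_j)\le2E_j\Psi(|W-y|),\qquad E\Psi(|W-y|)\le E\Psi(|Z-y|)+2d\,\Psi(0),\tag{11}$$
and the density of $|Z-y|$ is at most $1$.

*The case $2<p\le3$.* Take $\alpha=24\Lambda_p$. We may assume that $\alpha\le1$, since (5) and (6) are trivial otherwise. Here $q\ge p$, so $\omega_j\le(\gamma_j/\alpha)^{p-2}$. Together with (10), this gives
$$\omega_j\le6\gamma_j^{p-2}(\alpha+u_j)^{2-p}.$$
By (9), $\sum_j\bar\gamma_j\gamma_j^{p-1}\le\Lambda_p$. Hence (11) gives
$$\Sigma(y)\le12\Lambda_pE(\alpha+|W-y|)^{2-p}\le12\Lambda_p\Big(1+J+\frac{2d}\alpha\Big),\qquad J:=\int_0^1(\alpha+x)^{2-p}dx.$$
By (8), $d\le\delta+12\Lambda_p(5+J)$. We have $J\le1/(3-p)$ for $p<3$, and $J\le\log(1+1/\Lambda_3)$ for $p=3$. This proves (5) and (6).

*The case $3<p\le4$.* Put $c_j=\|\gamma_j\|_\infty$ and $w_j=2\max(\alpha,c_j)$. Now $2\le q\le p$, so $\omega_j\le\min(1,c_j/\alpha)=2c_j/w_j$. Together with (10), this gives $\omega_j\le\Psi_j(u_j)$, where
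$$\Psi_j(u)=\frac{6c_j}{w_j}\min\big(1,(w_j/u)^{p-2}\big).$$
We have $\int_0^\infty\Psi_j\le12c_j/(p-3)$ and $\Psi_j(0)\le3c_j/\alpha$. By (9) and (11),
$$\Sigma(y)\le\frac{24L_p}{p-3}+\frac{12L_pd}\alpha.$$
Taking $\alpha=12L_p$ in (8) proves (7). □

The next theorem is our principal result.

**Theorem 2.2**
There are absolute constants $c_0,C_0,s_0>0$ with the following property. Let $s\ge s_0$ and $k\ge1$ be integers with $2^k\le s^{1/1000}$. Then there are two statistics, each a function of at most $C_0s^2$ independent variables, that satisfy
$$EW=0,\qquad\sigma=s,\qquad E[T|W]=s^2\ \text{ a.s.},\qquad d_K(W/s,Z)\ge\frac{c_0k}s.\tag{12}$$
Moreover, almost surely,

(a) the first satisfies $\gamma_{j,p}\le7\max(1,2^{k(1-3/p)})$ for all $j$ and $2<p\le\infty$;

(b) the second satisfies $\sum_j\gamma_{j,\infty}^3\le C_0s^2$.

*Proof*
We first describe the plan. On a rare event attached to the scale $2^i$, certain coordinates drive $W$ around a cycle of three values that surround a fixed point $z$. This cycle has a nonzero trapezoidal error. The weights $D_j$ on the event are inherited, through (3), from a larger event on which $W$ is monotone in the same coordinates. The errors of the $k$ scales add up at $z$. Their conditional moments do not add up, because the events are disjoint. The values of $W$ elsewhere are chosen last, to make $E[T|W]$ constant.

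We use a small constant $\varepsilon>0$ and a large integer $\kappa\ge16$, fixed in Steps 5 and 6. The constants $c,C$ do not depend on them. All estimates hold for sufficiently large $s$, uniformly in $k$ and in the indices. Put
$$a_i=2^i,\quad a=a_k,\quad z=4a,\quad M=2s^2,\quad N=\kappa s^2,\quad b=100\sqrt N,\quad N'=\lfloor b^2/\log s\rfloor.$$

*Step 1. The statistic.* We use the following independent variables.

* $Y$ and $\tilde Y$ are each the sum of a copy of $B_N$ and an independent uniform variable on $(-\frac12,\frac12)$.
* $V_1,\dots,V_k$ are copies of $B_{N'}$.
* $\xi_1,\dots,\xi_{s^2}$ are uniform on $[0,1]$.

The coordinates of $X$ are the individual summands of $Y,\tilde Y,V_1,\dots,V_k$, which we call *fine*, and the $\xi_j$, which we call *coarse*. There are $4N+2+2kN'+s^2\le C\kappa s^2$ of them.

The density of $Y$ is at most $1/s$. Let $\eta$ be the distribution function of $\tilde Y$ evaluated at $\tilde Y$. Then $\eta$ is uniform on $(0,1)$, and changing one coordinate moves it by at most $1/s$.

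For $1\le i\le k$, choose
$$(n_i,q_i)=(s^2,a_i^{-3})\ \text{ for (a)},\qquad(n_i,q_i)=(\lfloor s^2/a_i^3\rfloor,\tfrac12)\ \text{ for (b)}.$$
Put $S_i=\sum_{j\le n_i}\mathbf 1_{\{\xi_j\le q_i\}}$ and $m_i=n_iq_i$. In both cases, $q_i\le\frac12$ and $s^2/4\le m_ia_i^3\le s^2$.

Define
$$H_i=\max\Big(0,\ |V_i|-\max\big(b/4,\max_{l\ne i}|V_l|\big)\Big),\qquad H=\max_iH_i,\qquad R=H-|Y|.$$
At most one $H_i$ is positive. Changing one coordinate moves each of $H_i,H,R$ by at most $1$. We call $\{R\le0\}$ the *bulk*. Its complement splits into the events $\mathcal A_i=\{R>0,H_i>0\}$. Each of these splits into two *arms* $\mathcal A_i^\pm$, according to the sign of $V_i$.

By Lemma 2.3, $P(|V_i|\ge xb)=s^{-x^2+o(1)}$ for fixed $x>0$. Hence
$$P(H>0)\le P(\max_i|V_i|>b/4)\le s^{-1/17},\qquad P(\max_i|V_i|>1.05b)\le s^{-1.1}.\tag{13}$$
The event $\{|V_i|\ge0.97b,\ \max_{l\ne i}|V_l|\le b/4,\ |Y|<0.02b\}$ has probability at least $s^{-0.95}$ and lies in $\mathcal A_i\cap\{R>0.7b\}$. Since $R$ has a density, we can choose $y_i>0.7b$ such that
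$$P(\mathcal A_i\cap\{R>y_i\})=\varepsilon a_i/s.$$
We call $\{R\le y_i\}$ and $\{R>y_i\}$ the *inner* and *outer* parts of $\mathcal A_i$.

Let $u$ be the $3$-periodic function on $\mathbb Z$ with $u(0)=-3$, $u(1)=1$ and $u(2)=2$. Let $\chi(x)=\min(\max(x,0),6s)$. On $\mathcal A_i$, put $t=\lfloor\min(R,|R-y_i|)\rfloor$ and
$$G=\begin{cases}\lceil s\eta\rceil+\chi\big(3s+a_i(S_i-\lfloor m_i\rfloor)\big)&\text{on the inner part},\\ z+\lceil a_i\eta\rceil+a_iu(S_i)&\text{on the outer part}.\end{cases}$$
Then $1\le G\le7s$, and $G\le7a$ on the outer part. Define the integer-valued statistic
$$W=\begin{cases}\pm\min(t,G)&\text{on }\mathcal A_i^\pm,\\ \mathrm{sgn}(Y)\,Q(-R)&\text{on the bulk}.\end{cases}$$
Here $Q=v$ on $[x_v,x_{v+1})$ for $0\le v\le M$. The thresholds will be chosen in Step 6, subject to
$$x_0=0,\qquad x_{M+1}=\infty,\qquad x_{v+1}-x_v\ge1.\tag{14}$$
Reversing the signs of all summands of $Y,V_1,\dots,V_k$ changes $W$ into $-W$. So $W$ is symmetric.

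A fine coordinate changes $W$ by at most $1$, almost surely. Indeed, the change may cross $R=0$, cross $R=y_i$ in $\mathcal A_i$, pass between two arms, or reverse the sign of $Y$ within the bulk. In each of these cases, $W=0$ both before and after. Otherwise the same formula applies before and after, and $t$, $G$ and $Q(-R)$ move by at most $1$.

For the coordinate $\xi_j$, we have $W=W^j$ on the bulk. On $\mathcal A_i$, we have $|W-W^j|\le5a_i$, and $W=W^j$ unless $j\le n_i$ and exactly one of $\xi_j,\xi_j'$ is at most $q_i$. The latter event has probability at most $2q_i$. With the first choice of parameters, $\gamma_{j,p}^p\le2\cdot5^pa_i^{p-3}$ on $\mathcal A_i$ for finite $p$, which gives (a). With the second choice, the coarse coordinates contribute at most $n_i(5a_i)^3\le125s^2$ to $\sum_j\gamma_{j,\infty}^3$ on $\mathcal A_i$, which gives (b).

*Step 2. Point probabilities.* Put
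$$\mathcal C_i=\mathcal A_i\cap\{R>y_i+7a,\ |V_i|\le1.05b\},\qquad\mathcal C_i^\pm=\mathcal C_i\cap\mathcal A_i^\pm,\qquad\mathcal N=\{R>0\}\setminus\bigcup_i\mathcal C_i.$$
These events depend only on $Y,V_1,\dots,V_k$, and $W=\pm G$ on $\mathcal C_i^\pm$.

Given $V_1,\dots,V_k$, the density of $R$ is at most $2/s$. By (13), the outer parts meet $\mathcal N$ in an event of probability at most $14as^{-1-1/17}+s^{-1.1}=o(s^{-21/20})$. In particular,
$$P(\mathcal C_i^+)\ge\varepsilon a_i/(4s).\tag{15}$$
On the inner parts, $W=v$ requires $t=|v|$ or $G=|v|$. Given $\xi$ and the $V_l$, the first condition confines $R$ to two unit intervals, and the second prescribes $\lceil s\eta\rceil$. So the inner parts contribute at most $5s^{-1}P(H>0)$ to $P(W=v|\xi)$. Using also that $\lceil a_i\eta\rceil$ is uniform on $\{1,\dots,a_i\}$, we obtain, for all $v$,
$$P(\mathcal N\cap\{W=v\}|\xi)\le s^{-21/20},\qquad P(\mathcal C_i\cap\{W=v\}|\xi)\le\varepsilon/s.\tag{16}$$

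On $\mathcal C_i$, we have $a_i\le\big||W|-z\big|\le3a_i$. So a given value is taken on at most two of the $\mathcal C_i$. Thus $\mu(v):=P(R>0,W=v)$ is even, vanishes for $|v|>7s$, and satisfies
$$\mu(v)\le3\varepsilon/s.\tag{17}$$

*Step 3. Resampling the fine coordinates.* Fix a configuration in $\mathcal C_i^+$. It satisfies $0.95b\le V_i\le1.05b$, $|V_l|\le0.35b$ for $l\ne i$, and $|Y|\le0.1b$. Resample each fine coordinate with probability $\theta$, and mark the new values with a superscript $\theta$. We claim that:

(R1) for every $\theta$, the new configuration lies in an arm other than $\mathcal A_i^+$ with probability at most $2ks^{-1/100}=o(1/a)$;

(R2) for $0.2\le\theta\le0.3$, with probability at least $\frac12$ it lies in the inner part of $\mathcal A_i^+$ and has $t^\theta\ge7s$.

Hoeffding's inequality gives
$$P(|V_l^\theta-(1-\theta)V_l|>xb)\le2s^{-x^2}.$$
Suppose that all these deviations are at most $0.1b$. Then $V_i^\theta\ge-0.1b$, which excludes $\mathcal A_i^-$. For $l\ne i$, we have $|V_l^\theta|<b/4$ if $\theta\ge0.6$, and $|V_l^\theta|<V_i^\theta$ if $\theta\le0.6$. This proves (R1).

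By Chebyshev's inequality, $|Y^\theta-(1-\theta)Y|\le0.02b$ with probability at least $\frac34$. Hence, with probability at least $\frac12$, all $k+1$ deviations are at most $0.02b$. For $0.2\le\theta\le0.3$, we then have
$$0.645b\le V_i^\theta\le0.86b,\qquad\max_{l\ne i}|V_l^\theta|\le0.3b,\qquad|Y^\theta|\le0.1b.$$
So $0.245b\le R^\theta\le0.61b$ and $t^\theta\ge\lfloor0.09b\rfloor\ge7s$. This proves (R2).

For coarse $j$, we always have $|D_j|\le5a$. By (3), (R1) and symmetry,
$$|D_j|\le6a_i\quad\text{on }\mathcal C_i.\tag{18}$$

*Step 4. The trapezoidal error.* Let $\mathcal E_0(\psi)$ be the part of $\mathcal E(\psi)$ that comes from the coarse coordinates. The coarse differences vanish on the bulk, so **$\mathcal E_0$ does not depend on $Q$**. If $\psi$ is linear between consecutive integers and (14) holds, then the fine coordinates contribute nothing, and $\mathcal E(\psi)=\mathcal E_0(\psi)$.

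For $v\in\mathbb Z$, put $\psi_v(x)=\max(0,1-|x-v|)$ and $r(v)=\mathcal E_0(\psi_v)$. The function $r$ is even and vanishes for $|v|>7s$. For integers $x,y$ with $|x-y|\le5a_i$,
$$|e_{\psi_v}(x,y)|\le\tfrac52a_i\big(\mathbf 1_{\{x=v\}}+\mathbf 1_{\{y=v\}}\big)+\mathbf 1_{\{|y-v|\le5a_i\}}.$$
Condition on $(\xi,\xi')$ and apply (16) to both $W$ and $W^j$. By (18), the contribution of $\mathcal C_i$ to $r(v)$ is at most
$$m_i\cdot6a_i\cdot16a_i\cdot\varepsilon/s\le96\varepsilon s/a_i$$
in absolute value. Likewise, the contribution of $\mathcal N$ is at most
$$\sum_im_i\cdot5a\cdot16a_i\cdot s^{-21/20}\le27as^{19/20}.\tag{19}$$
Therefore
$$|r(v)|\le100\varepsilon s.\tag{20}$$

Now fix the test function
$$\psi=\sum_{z<v\le z+3a}\psi_v-\sum_{z-3a<v\le z}\psi_v.$$
We claim that
$$\mathcal E_0(\psi)\ge c\varepsilon ks.\tag{21}$$
By (19), the event $\mathcal N$ contributes $O(a^2s^{19/20})=o(s)$. The events $\mathcal C_i^-$ contribute nothing, since $\psi$ vanishes on the negative half-line.

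Consider $\mathcal C_i^+$ and a coarse index $j\le n_i$. Let $S$ be $S_i$ without its $j$-th summand, and let $F=\{\xi_j\le q_i<\xi_j'\}$. On $\mathcal C_i^+\cap F$, we have $e_\psi(W^j,W)=\zeta(S)$, where
$$\zeta(l)=e_\psi(g_l,g_{l+1}),\qquad g_l=z+\lceil a_i\eta\rceil+a_iu(l).$$
The function $\zeta$ is $3$-periodic, and $|\zeta|\le10a_i$. We have $\psi(g_0)=-1$ and $\psi(g_1)=\psi(g_2)=1$. The integrals of $\psi$ cancel around the cycle, so
$$\zeta(0)+\zeta(1)+\zeta(2)=g_2-g_1=a_i.\tag{22}$$
By (3) and the symmetry between $\xi_j$ and $\xi_j'$, the contribution of $(\mathcal C_i^+,j)$ to $\mathcal E_0(\psi)$ equals
$$q_i(1-q_i)\int_0^1E\big[\mathbf 1_{\mathcal C_i^+}\,\zeta(S)\,\Delta_jf(X^{A_\theta\setminus\{j\}})\,\big|\,F\big]\,d\theta.\tag{23}$$

We show that $S$ is nearly uniform modulo $3$, even given the coarse coordinates after resampling. The pair consisting of the old and new vectors is exchangeable. Hence, given the new vector, the summands of $S$ are independent Bernoulli variables with parameters in $[\theta q_i,1-\theta q_i]$. At $\pm2\pi/3$, the characteristic function of a Bernoulli variable with parameter $\rho$ has modulus $(1-3\rho(1-\rho))^{1/2}$. Here this is at most $e^{-3\theta q_i/4}$. So each residue has conditional probability
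$$\tfrac13+O(e^{-\theta m_i/2}).\tag{24}$$
Taking $\theta=1$ gives the corresponding unconditional estimate. It also applies to the resampled sum $S^\theta$, which has the law of $S$.

In (23), condition on the fine coordinates before and after resampling. If the new configuration is in the bulk, the difference $\Delta_jf$ is zero. The arms other than $\mathcal A_i^+$ contribute $o(a_i^2)P(\mathcal C_i^+)$ to the expectation, by (R1).

If the new configuration is in $\mathcal A_i^+$, the difference has the form $\Gamma(S^\theta+1)-\Gamma(S^\theta)$. Here $\Gamma$ expresses $W$ as a function of $S_i$ at that configuration. By (22) and (24), the conditional expectation is
$$\frac{a_i}3E[\Gamma(S^\theta+1)-\Gamma(S^\theta)]+O(a_i^2e^{-\theta m_i/2}).$$
The mean increment of $\Gamma$ is estimated as follows.

* On the outer part, $\Gamma$ is $3$-periodic, so the mean increment is $O(a_ie^{-m_i/2})$.
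* On the inner part, $\Gamma$ is nondecreasing, so the mean increment is nonnegative.
* On the event in (R2), the increment equals $a_i$ whenever $a_i|S^\theta-ES^\theta|\le2s$. Since $\mathrm{Var}(a_iS^\theta)\le a_i^2m_i\le s^2/2$, the mean increment is at least $a_i/2$.

Finally, $\int_0^1e^{-\theta m_i/2}d\theta\le2/m_i=o(1)$. Thus (23) is at least
$$q_i(1-q_i)P(\mathcal C_i^+)\,a_i^2\Big(\frac1{10}\cdot\frac12\cdot\frac16-o(1)\Big).$$
By (15), the sum over $j\le n_i$ is at least $c\varepsilon m_ia_i^3/s\ge c\varepsilon s/4$. Summing over $i$ proves (21).

*Step 5. The law required of $W$.* We seek an even probability mass function $\pi$ on $\{-M,\dots,M\}$ such that
$$s^2\pi(v)=\frac12\sum_xx\,\mathrm{sgn}(x-v)\pi(x)+r(v)\qquad(|v|\le M),\tag{25}$$
where $\mathrm{sgn}(0)=0$. For even $\pi$, this is equivalent to
$$(M-v)\pi(v)=2\sum_{x>v}x\pi(x)+2r(v)\qquad(0\le v\le M).\tag{26}$$
The function $\beta_M$ solves the homogeneous equation, because $(M-v)\beta_M(v)=(M+v+1)\beta_M(v+1)$.

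Define a particular even solution $\pi_0$ by setting $\pi_0(v)=0$ for $v>7s$ and solving (26) downwards. By (20), for $0\le v\le7s$,
$$|\pi_0(v)|\le\frac{14}s\sum_{x>v}|\pi_0(x)|+\frac{200\varepsilon}s.$$
Induction gives $|\pi_0(v)|\le200\varepsilon s^{-1}(1+14/s)^{7s-v}\le C\varepsilon/s$.

Put $\pi=\pi_0+\lambda\beta_M$, where $\lambda=1-\sum_v\pi_0(v)=1+O(\varepsilon)$, and put $\nu=\pi-\mu$. We have $\beta_M(v)\ge c/s$ for $|v|\le7s$. In view of (17), we can fix $\varepsilon$ so small that
$$\tfrac12\beta_M\le\nu\le2\beta_M.\tag{27}$$
Then $\pi$ is a probability mass function, it solves (25), and $\pi\le C/s$. The total mass of $\nu$ is $P(R\le0)$.

*Step 6. The thresholds.* Choose $0=x_0<x_1<\dots<x_M$ such that
$$P(-R\ge x_v)=\bar\nu(v):=\sum_{|x|\ge v}\nu(x).$$
This is possible because $R$ has a density. With this choice, $W$ has law $\mu+\nu=\pi$. It remains to verify (14).

Fix $v<M$, and let $w\ge0$ be the integer with $w-\frac12\le x_v<w+\frac12$. Since $-R\le|Y|$, (27) and Hoeffding's inequality give
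$$4^{-M}\le\bar\nu(v)\le P(|B_N|\ge w)\le2e^{-w^2/N}.$$
As $\kappa\ge16$, this forces $w\le N/2$, and so $\beta_N(w)\le4\beta_N(w+1)$. Since $H$ is independent of $Y$ and $P(H=0)\ge\frac12$, we also have
$$P(B_N\ge w+1)\le\tfrac12P(|Y|\ge x_v)\le\bar\nu(v)\le4P(B_M\ge v).$$
Applying Lemma 2.3 to both binomials gives $\beta_N(w)\le C\kappa^{-1/2}\beta_M(v)$.

The density of $|Y|$ is nonincreasing and $H\ge0$. So the density of $-R=|Y|-H$ on $[x_v,\infty)$ is at most $2\beta_N(w)$. Hence
$$\tfrac12\beta_M(v)\le\bar\nu(v)-\bar\nu(v+1)\le C\kappa^{-1/2}\beta_M(v)\,(x_{v+1}-x_v).$$
We fix $\kappa$ large enough for this to imply (14).

*Step 7. Conclusion.* At the integers, $\frac12\mathrm{sgn}(x-v)$ agrees with a primitive of $\psi_v$. Lemma 2.1 and (25) therefore give
$$E[T\mathbf 1_{\{W=v\}}]=\tfrac12E[W\,\mathrm{sgn}(W-v)]+r(v)=s^2P(W=v).$$
Thus $E[T|W]=s^2$, and $\sigma^2=ET=s^2$.

The function $\psi$ of Step 4 has a primitive $\varphi$ supported in $[a,7a+1]$, with $|\varphi|\le3a$. Hence $|E[W\varphi(W)]|\le Ca^3/s=o(1)$. By Lemma 2.1 and (21),
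$$P(z<W\le z+3a)-P(z-3a<W\le z)=E\psi(W)=\frac{E[W\varphi(W)]+\mathcal E_0(\psi)}{s^2}\ge\frac{c\varepsilon k}s.$$
The same difference for $sZ$ is negative, because $z-3a>0$. So $4d_K(W/s,Z)\ge c\varepsilon k/s$, which completes the proof of (12). □

We now choose the parameters in Theorem 2.2 to obtain the sharpness assertions of the Introduction.

**Example 2.1** (Third conditional moments). For large $n$, take $s=\lfloor\sqrt{n/C_0}\rfloor$ and the largest admissible $k$, so that $k\asymp\log n$. Add unused coordinates to the statistic in (a) until it has $n$ of them. Then
$$\sigma^2\asymp n,\qquad\max_j\|\gamma_{j,3}\|_\infty\le7,\qquad\mathrm{Var}(E[T|W])=0,\qquad L_3\le C/\sqrt n.$$
By (1), (6) and (12),
$$d_W(\sigma^{-1}W,Z)\le\frac C{\sqrt n},\qquad d_K(\sigma^{-1}W,Z)\asymp\frac{\log n}{\sqrt n}.$$
So (2) is false with $L_3$ in place of $L_\infty$, whatever the constants. Moreover, the remainder $L_3\log(1/L_3)$ supplied by (6) cannot be replaced by one of smaller order.

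**Example 2.2** (The best constants). For $p\in(2,\infty]\setminus\{3\}$, let $K_p$ be the least constant such that $d_K(\sigma^{-1}W,Z)\le\delta+K_pL_p$ for all statistics. Then
$$c\Big(1+\frac1{|p-3|}\Big)\le K_p\le72\Big(1+\frac1{|p-3|}\Big).$$
The upper bound follows from (5) and (7). For the lower bound we use the statistic in (a), which has $\delta=0$.

If $p>3$, take $k=\max(1,\lceil1/(p-3)\rceil)$ and any admissible $s$. Then $k(1-3/p)\le1$, so $\gamma_{j,p}\le14$ and $L_p\le C/s$. Now (12) gives $K_p\ge ck$.

If $p<3$, take $s=\lceil\max(s_0,2^{1000},e^{1/(3-p)})\rceil$ and the largest admissible $k$. Then $k\ge c/(3-p)$ and $s^{3-p}\le C$. Since $\gamma_{j,p}\le7$, we again have $L_p\le C/s$, and hence $K_p\ge c/(3-p)$.

**Example 2.3** (The supremum outside the sum). Choose $s$ and $k$ as in Example 2.1, and use the statistic in (b). At almost every point, the cubes of the coordinate oscillations $\gamma_{j,\infty}$ sum to at most $n$. Hence $\delta=0$ and
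$$\Lambda_3\le\Lambda_p\le\Lambda_\infty\le C/\sqrt n\qquad(3\le p\le\infty).$$
Nevertheless, (6) and (12) give $d_K(\sigma^{-1}W,Z)\asymp n^{-1/2}\log n$. Therefore the optimal remainder in terms of $\Lambda_p$ has order $\Lambda_p\log(1/\Lambda_p)$ for every $3\le p\le\infty$. In particular, the sum and the supremum in (2) cannot be interchanged, although they can be in the bounded differences concentration inequality.
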